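# A short proof of the pseudoconvexity criterion for the ratio of a quadratic function to a squared affine function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the Carosi–Martein characterization of pseudoconvexity for a quadratic function divided by the square of a nonconstant affine function, on the halfspace where the affine function is positive. Apart from one explicit family, the ratio is pseudoconvex exactly when its numerator is nonnegative on the boundary of the halfspace. When the affine function has a nonzero constant term, as Carosi and Martein assume, their four conditions correspond to four ways of writing a solution of one linear system.

**Keywords** Pseudoconvexity, quadratic fractional functions, pseudolinearity.

**Mathematics Subject Classification** 90C32, 26B25

## 1 Introduction

Every stationary point of a pseudoconvex function is a global minimizer, so it is useful to be able to recognize pseudoconvexity from the coefficients of a function. Criteria are known for quadratic functions ([6, 7]) and for several families of ratios ([2, 4]); see [1, 3] for general accounts.

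Carosi and Martein [4] treated the ratio of a quadratic function to the square of an affine one. Their proof is the closest earlier work known to us, and it has three stages. The Charnes–Cooper transformation [5], together with a theorem that it preserves pseudoconvexity, replaces the ratio by a quadratic function. An eigenvector analysis then classifies the quadratic functions that are pseudoconvex on a halfspace. Finally, a parametric quadratic program is solved case by case in order to return to the original coefficients.

The proof given here needs no transformation theorem, no eigenvalues and no parametric program. Its idea is to parametrize each line starting from the point where the denominator vanishes. Along the line the ratio then reads $C/t^2+B/t+D$, where $C$ is the value of the numerator at that point, and the problem reduces to the sign of the numerator on a hyperplane. Only the definition of pseudoconvexity, one-variable calculus and elementary linear algebra are used.

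Section 2 fixes the notation. Section 3 proves the boundary criterion, and section 4 deduces the main theorem of [4]. Sections 5 and 6, which are not needed for the proof, give a test for pseudoconvexity and the characterization of pseudolinearity.

## 2 Statement of the problem

Let $A$ be a symmetric matrix of order $n$, let $a,b\in\mathbb R^n$ with $b\ne0$, and let $a_0,b_0\in\mathbb R$. Put

$$p(x)=\tfrac12x^TAx+a^Tx+a_0,\qquad \ell(x)=b^Tx+b_0 .$$

We ask when the function

$$f(x)=\frac{p(x)}{\ell(x)^2}$$

is pseudoconvex on $S=\{x:\ell(x)>0\}$, that is, when for all $x,y\in S$

$$f(y)<f(x)\ \Rightarrow\ \nabla f(x)^T(y-x)<0 .$$

This condition involves only the line through $x$ and $y$. Hence, as is well known, $f$ is pseudoconvex if and only if its restriction to every line meeting $S$ is pseudoconvex.

We use the following notation:

- $\Gamma=\{x:\ell(x)=0\}$ is the boundary of $S$;
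- $b^\perp=\{w:b^Tw=0\}$ is the subspace parallel to $\Gamma$;
- $\ker M$ and $\operatorname{Im}M$ are the kernel and the image of a matrix $M$, so that $\operatorname{Im}M=(\ker M)^\perp$ when $M$ is symmetric.

We shall often use the expansion

$$p(z+tv)=p(z)+t\,\nabla p(z)^Tv+\tfrac12t^2\,v^TAv,\qquad \nabla p(z)=Az+a. \tag{1}$$

Taking $z\in\Gamma$, $v\in b^\perp$ and $t\to\infty$ in (1) shows that

$$p\ge0\text{ on }\Gamma\ \Rightarrow\ A\text{ is positive semidefinite on }b^\perp. \tag{2}$$

## 3 Pseudoconvexity and the boundary of the halfspace

We begin with one variable.

**Lemma 3.1** *The function $\varphi(t)=C/t^2+B/t+D$ is pseudoconvex on $t>0$ if and only if $C\ge0$ or $B\le0$.*

**Proof.** We have $\varphi'(t)=-(2C+Bt)/t^3$. If $BC\ge0$, then on $t>0$ the derivative vanishes everywhere or nowhere. If $B<0<C$, it is negative before $t=-2C/B$ and positive afterwards. In these cases $\varphi$ is pseudoconvex. In the remaining case $C<0<B$, the stationary point $-2C/B$ is a strict maximum, so $\varphi$ is not pseudoconvex. ∎

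**Lemma 3.2** *The function $f$ is pseudoconvex on $S$ if and only if $A$ is positive semidefinite on $b^\perp$ and*

$$\nabla p(z)^Tv\le0\quad\text{whenever}\quad z\in\Gamma,\ \ p(z)<0,\ \ b^Tv=1. \tag{3}$$

**Proof.** A line that meets $S$ and has direction $w\in b^\perp$ lies in $S$, and $\ell$ is constant on it. The restriction of $f$ is therefore a polynomial of degree at most two, whose quadratic coefficient has the sign of $w^TAw$. It is convex if $w^TAw\ge0$, and it has a strict maximum otherwise.

Every other line can be written as $z+tv$ with $z\in\Gamma$ and $b^Tv=1$. Since $\ell(z+tv)=t$, its part in $S$ is given by $t>0$, and there (1) yields

$$f(z+tv)=\frac{p(z)}{t^2}+\frac{\nabla p(z)^Tv}{t}+\tfrac12v^TAv .$$

By Lemma 3.1, all these restrictions are pseudoconvex exactly when (3) holds. ∎

**Theorem 3.1** *The function $f$ is pseudoconvex on $S$ if and only if either $p\ge0$ on $\Gamma$, or there are constants $B,C,D$ such that*

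$$f(x)=\frac{C}{\ell(x)^2}+\frac{B}{\ell(x)}+D,\qquad C<0,\quad B\le0. \tag{4}$$

**Proof.** ⇐ If $p\ge0$ on $\Gamma$, then (3) is vacuous, and the claim follows from (2) and Lemma 3.2. If (4) holds, then $f$ is constant on the lines parallel to $\Gamma$, and Lemma 3.1 applies to all the other lines.

⇒ Suppose that $p(z)<0$ for some $z\in\Gamma$. Fix $v$ with $b^Tv=1$, and let $w\in b^\perp$ be arbitrary. We apply (3) three times.

a) At the point $z$, with the directions $v+sw$, it gives $\nabla p(z)^Tv+s\,\nabla p(z)^Tw\le0$ for all $s\in\mathbb R$. Hence $\nabla p(z)^Tw=0$.

b) For small $\varepsilon>0$ we still have $p(z+\varepsilon w)<0$, so the same argument gives $\nabla p(z+\varepsilon w)^Tw=0$. Subtracting the equality in a), we get $w^TAw=0$.

c) By (1), a) and b), $p(z+sw)=p(z)<0$ for all $s\in\mathbb R$. At these points, with the direction $v$, (3) gives $\nabla p(z)^Tv+s\,w^TAv\le0$ for all $s$. Hence $w^TAv=0$.

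Every $x\in S$ can be written as $x=z+w+\ell(x)v$ with $w\in b^\perp$. When $p(x)$ is expanded about $z$, the terms containing $w$ vanish by a), b) and c). What remains is

$$p(x)=p(z)+\ell(x)\,\nabla p(z)^Tv+\tfrac12\ell(x)^2\,v^TAv .$$

This gives (4), with $C=p(z)<0$ and $B=\nabla p(z)^Tv\le0$. ∎

**Remark 3.1** The argument with lines parallel to $\Gamma$ occurs in the proof of [4, Theorem 4.1], and the form (4) occurs in [4, Corollary 4.1]. For $b_0\neq0$, the matrix $Q$ of the transformed quadratic function in [4] satisfies $z^TQz=p(z)$ on $\Gamma$. The condition $p\ge0$ on $\Gamma$ is thus the geometric meaning of the semidefiniteness of $Q$ studied there.

## 4 Pseudoconvexity of $f$ in terms of the coefficients

We now express both alternatives of Theorem 3.1 through $A,a,a_0,b,b_0$.

The numerator has the form $p=C+B\ell+D\ell^2$ exactly when $A=\delta bb^T$ and $a=\gamma b$ for some $\delta,\gamma\in\mathbb R$. In that case the substitution $b^Tx=\ell-b_0$ gives $B=\gamma-\delta b_0$ and $2C=\delta b_0^2-2\gamma b_0+2a_0$. So (4) is equivalent to the existence of $\delta,\gamma$ with

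$$A=\delta bb^T,\qquad a=\gamma b,\qquad \delta b_0^2-2\gamma b_0+2a_0<0,\qquad \gamma\le\delta b_0. \tag{5}$$

For the other alternative, consider the linear system in $(u,\mu)\in\mathbb R^n\times\mathbb R$

$$Au+\mu b=a,\qquad b^Tu=b_0. \tag{6}$$

To each solution we attach the number

$$m=2a_0-2\mu b_0-u^TAu=2a_0-\mu b_0-a^Tu. \tag{7}$$

The next lemma is the classical Lagrange criterion for a quadratic function on a hyperplane. We include its proof.

**Lemma 4.1** *Let $A$ be positive semidefinite on $b^\perp$. If (6) is solvable, then $m=2\min_\Gamma p$ for every solution. Otherwise $p$ is unbounded below on $\Gamma$.*

**Proof.** If $(u,\mu)$ solves (6), then

$$2p(x)=(x+u)^TA(x+u)+2\mu\,\ell(x)+m .$$

As $x$ ranges over $\Gamma$, the vector $x+u$ ranges over $b^\perp$. Hence $2\min_\Gamma p=m$.

The matrix $\begin{pmatrix}A&b\\ b^T&0\end{pmatrix}$ of (6) is symmetric. If (6) has no solution, some vector $(w,\lambda)$ in its kernel is therefore not orthogonal to $(a,b_0)$:

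$$Aw=-\lambda b,\qquad b^Tw=0,\qquad a^Tw+\lambda b_0\ne0 .$$

For $z\in\Gamma$ the line $z+tw$ lies in $\Gamma$, and (1) becomes $p(z+tw)=p(z)+t(a^Tw+\lambda b_0)$. This is unbounded below. ∎

We can now prove the characterization of Carosi and Martein [4, Theorem 4.3], in a form that needs no hypothesis on $\ker A$.

**Theorem 4.1** *Let $b_0\ne0$ and put $d=Ab-\frac{\|b\|^2}{b_0}a$. Then $f$ is pseudoconvex on $S$ if and only if either (5) holds, or $A$ is positive semidefinite on $b^\perp$ and one of the following conditions is satisfied:*

*i) $d=\alpha b$ for some $\alpha\in\mathbb R$, and*
$$\alpha\ge\frac{b_0\,b^Ta-2\|b\|^2a_0}{b_0^2};$$

*ii) $d\notin\mathbb Rb$, there are $a^*,b^*$ with $Aa^*=a$, $Ab^*=b$, $b^Tb^*=0$, $b^Ta^*=b_0$, and*
$$a^Ta^*\le2a_0;$$

*iii) $d\notin\mathbb Rb$, there are $a^*,b^*$ with $Aa^*=a$, $Ab^*=b$, $b^Tb^*\ne0$, and*
$$a_0-\frac{a^Ta^*}{2}+\frac{(b_0-b^Ta^*)^2}{2\,b^Tb^*}\ge0;$$

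*iv) $d\notin\mathbb Rb$, $b\notin\operatorname{Im}A$, there are $a^*,\mu^*$ with $a=Aa^*+\mu^*b$, and*
$$a_0-\mu^*b_0-\tfrac12a^{*T}Aa^*\ge0 .$$

**Proof.** By Theorem 3.1 and (2), it suffices to assume that $A$ is positive semidefinite on $b^\perp$ and to show that $p\ge0$ on $\Gamma$ if and only if one of i)–iv) holds.

Each condition consists of some hypotheses followed by a displayed inequality. Under those hypotheses, the table gives a solution of (6) and its value (7), as direct substitution shows. In row iii) we use $a^Tb^*=a^{*T}Ab^*=b^Ta^*$. In row iv), $e$ is a vector of $\ker A$ with $b^Te=1$, which exists because $b\notin(\ker A)^\perp$.

| | $\mu$ | $u$ | $m$ |
|---|---|---|---|
| i) | $-\dfrac{\alpha b_0}{b^Tb}$ | $\dfrac{b_0}{b^Tb}\,b$ | $2a_0+\dfrac{\alpha b_0^2-b_0\,b^Ta}{b^Tb}$ |
| ii) | $0$ | $a^*$ | $2a_0-a^Ta^*$ |
| iii) | $\dfrac{b^Ta^*-b_0}{b^Tb^*}$ | $a^*-\mu b^*$ | $2a_0-a^Ta^*+\dfrac{(b_0-b^Ta^*)^2}{b^Tb^*}$ |
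| iv) | $\mu^*$ | $a^*+(b_0-b^Ta^*)e$ | $2a_0-2\mu^*b_0-a^{*T}Aa^*$ |

In every row the displayed inequality says that $m\ge0$. By Lemma 4.1, this is equivalent to $p\ge0$ on $\Gamma$.

It remains to check that, when $p\ge0$ on $\Gamma$, the hypotheses of some row hold. If $d\in\mathbb Rb$, row i) applies. Otherwise take a solution $(u,\mu)$ of (6), which exists by Lemma 4.1. If $b\notin\operatorname{Im}A$, row iv) applies with $a^*=u$ and $\mu^*=\mu$. If $b=Ab^*$, put $a^*=u+\mu b^*$. Then $Aa^*=a$ and $b^Ta^*=b_0+\mu\,b^Tb^*$, so row ii) applies when $b^Tb^*=0$ and row iii) applies when $b^Tb^*\ne0$. ∎

**Remark 4.1** Theorem 4.3 of [4] assumes $\ker A\ne b^\perp$ and omits the alternative (5). When $A\ne0$, that assumption excludes (5), so Theorem 4.1 gives exactly the statement of [4].

When $A=0$, the alternative (5) cannot be omitted. For instance, $f(x)=-1/(x_1+1)^2$ is pseudoconvex, although $d=0$ and the inequality in i) reads $0\ge2$. This affects only the wording in [4], whose algorithm handles $A=0$ together with the other multiples of $bb^T$.

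The companion result [4, Theorem 4.2] also follows at once.

**Corollary 4.1** *Let $A=\delta bb^T$ and $a=\gamma b$. Then $f$ is pseudoconvex on $S$ if and only if $\delta b_0^2-2\gamma b_0+2a_0\ge0$ or $\gamma\le\delta b_0$.*

**Proof.** On $\Gamma$ we have $2p=\delta b_0^2-2\gamma b_0+2a_0$. Apply Theorem 3.1, with (4) written as (5). ∎

## 5 A test for pseudoconvexity

Theorem 3.1, (2) and Lemma 4.1 give a procedure that does not distinguish the four cases and is also valid for $b_0=0$.

**Step 1.** If (5) holds, stop: $f$ is pseudoconvex.

**Step 2.** If $A$ is not positive semidefinite on $b^\perp$, or if (6) has no solution, stop: $f$ is not pseudoconvex.

**Step 3.** Take any solution $(u,\mu)$ of (6). Then $f$ is pseudoconvex if and only if $a^Tu+\mu b_0\le2a_0$.

In small examples it is quicker to evaluate $p$ on $\Gamma$ directly.

**Example 5.1** The function of [4, Example 5.6] is

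$$f(x_1,x_2)=\frac{x_1^2+2x_2^2+2x_1x_2+a_1x_1+2x_2+1}{(x_1+x_2+1)^2}.$$

Here $A$ has rank two, so (5) fails. On the line $x_2=-1-x_1$ the numerator equals $x_1^2+a_1x_1+1$. Hence $f$ is pseudoconvex on $S$ exactly when $|a_1|\le2$, as found in [4].

## 6 Pseudolinearity of $f$

The function $f$ is pseudolinear when both $f$ and $-f$ are pseudoconvex. Applying Theorem 3.1 to both recovers [4, Corollary 7.1].

**Corollary 6.1** *The function $f$ is pseudolinear on $S$ if and only if either $f=g/\ell$ with $g$ affine, or $f=C/\ell^2+B/\ell+D$ with $C\ne0$ and $BC\ge0$.*

**Proof.** The first form occurs exactly when $\ell$ divides $p$, that is, when $p=0$ on $\Gamma$. In that case $f$ and $-f$ are pseudoconvex by Theorem 3.1.

Suppose now that $p$ does not vanish identically on $\Gamma$. If $f$ is pseudolinear, Theorem 3.1 forces one of $f$, $-f$ to satisfy (4), and this gives the second form. Conversely, if $f$ has the second form, then one of $f$, $-f$ satisfies (4), while the numerator of the other equals $|C|>0$ on $\Gamma$. Both are therefore pseudoconvex. ∎
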